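# Finite-sample bounds and exact minimax rates for entropic variable projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic variable projection explains a black-box model by reweighting a test set, as little as possible in Kullback–Leibler divergence, until chosen moments take prescribed values. Bachoc, Gamboa, Halford, Loubes and Risser proved that the reweighted sample converges to its population version at rate $O_p(n^{-1/d})$ in Wasserstein distance, for bounded data in dimension $d\ge3$, bounded Lipschitz constraints and one fixed interior target. We prove a finite-sample bound with absolute constants. For bounded data, it holds for any number of measurable constraints whenever the population projection exists, and neither of its two terms can be avoided by any estimator. We then determine the minimax rate when the stressed variables are log-concave and the stress has divergence at most $D=m-1-\log m$, with $m>1$. The rate is $n^{-1/d}$ if $m<d$ and $n^{-1/m}\log n$ if $m\ge d$, and the entropic projection attains it. For $m>d$, the factor $\log n$ is exactly the price of estimating the weights. Finally, we extend the rate $n^{-1/d}$ to unbounded data, uniformly along stress curves.

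**Mathematics Subject Classification:** 62G05, 62C20, 94A17.

## 1 Introduction

### 1.1 The need for guarantees on stressed test sets

One way to understand a trained predictor is to ask how it would behave on a different population, for instance one in which an input has a larger mean or variance. Bachoc et al. (2023) build such populations from a test set of size $n$. They project its empirical distribution $Q_n$, in Kullback–Leibler divergence, onto the distributions under which a function $\Phi$ has mean $t$. The projection $Q_t$ is a reweighting of the test set, so the predictor is never called again.

The resulting explanation describes the underlying population $Q^\star$ only if $Q_t$ is close to the projection $Q^\star_t$ of $Q^\star$. Two things can go wrong. A strong stress may put much of the mass on regions that the test set barely visits. The weights are also computed from the test set, so a missing tail distorts the weights of the observed points. This paper quantifies both effects.

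### 1.2 Existing work on reweighted empirical measures

The existence and form of entropic projections go back to Csiszár (1975). Theorem 2.1 of Bachoc et al. (2023) gives the weights of $Q_t$. Their Proposition 2.2, the statistical guarantee for the method, states that
$$\mathcal W_1(Q_t,Q_t^\star)=O_p(n^{-1/d}),\qquad d=p+2, \tag{1.1}$$
where $p$ is the number of inputs. It assumes that $Q^\star$ has bounded support, that $\Phi$ is bounded, Lipschitz and affinely nondegenerate, and that $t$ is the mean of $\Phi$ under a law equivalent to $Q^\star$. The dependence on $\Phi$ and $t$ is left unspecified.

Several later results concern finite-dimensional features of the projection. Amoukou et al. (2026) give finite-sample bounds for the member of the population exponential family indexed by the estimated multiplier. King-Roskamp et al. (2026) obtain parametric rates for the primal and dual solutions of a penalized variant. Namkoong et al. (2022) study minimax estimation of the minimal divergence under a scalar constraint, and find slow polynomial rates under exponential-type tails.

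When the weights are known, the problem is one of importance sampling. Chatterjee and Diaconis (2018) relate the sample size needed for a single integral to the Kullback–Leibler divergence, and Iyer et al. (2026) study how strong a known tilt can be. In Wasserstein distance, Mandal et al. (2026) obtain the rate $n^{-1/d}$ when the weight and its reciprocal are square integrable. Coste and Goldman (2026) give asymptotic upper and lower constants for regular densities bounded above and below. In these works the tilt is not estimated from a constraint.

### 1.3 Contribution

Theorem 2.1 bounds $\mathbb E\,\mathcal W_1(Q_t,Q_t^\star)$ for every $n$, with absolute constants. Apart from bounded support, the only hypothesis is that $Q_t^\star$ exists. The bound implies (1.1), and it allows discontinuous or unbounded constraints, boundary targets and weights of infinite variance. Its main ingredient is a deterministic stability property of the projection, whose proof makes no use of the estimated multiplier or of a Hessian.

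Theorem 2.2 shows that both terms of the bound are needed. Theorem 2.3 gives the exact minimax rate, logarithms included, for log-concave stressed variables under a divergence budget $D$. In particular, the rate in (1.1) holds uniformly over this class if and only if $D<d-1-\log d$. Theorem 2.4 removes the bounded support and makes (1.1) uniform in $t$.

Section 2 contains the statements and Section 3 discusses their limits. All proofs are in the appendix.

## 2 Accuracy of the optimal perturbation of a test set

Let $V_i=(X_i,\hat Y_i,Y_i)$, $i=1,\dots,n$, be independent with law $Q^\star$ on $\mathbb R^d$, where $d\geq3$. Let $Q_n=\frac1n\sum_i\delta_{V_i}$, and set
$$q=\frac d{d-1}.$$
We write $\pi g=\int g\,\mathrm d\pi$, and $\|\sigma\|_{\rm TV}=\sup_{|f|\le1}\sigma f$ for a signed measure $\sigma$. Norms $\|\cdot\|_q$ of functions are taken in $L^q(Q^\star)$.

Let $\Phi:\mathbb R^d\to\mathbb R^k$ be Borel. Let $\mathcal P_t$ be the set of probability measures under which $\Phi$ is integrable with mean $t$. We call $t$ *admissible* if $\mathrm{KL}(\cdot,Q^\star)$ attains a finite minimum on $\mathcal P_t$. The minimizer $Q_t^\star$ is then unique, and we put
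$$w=\frac{\mathrm dQ_t^\star}{\mathrm dQ^\star},\qquad \nu_n=\frac1n\sum_{i=1}^n w(V_i)\,\delta_{V_i}.$$
If $t$ is in the convex hull of $\Phi(V_1),\dots,\Phi(V_n)$, then $Q_t$ is the unique minimizer of $\mathrm{KL}(\cdot,Q_n)$ on $\mathcal P_t$. Otherwise we set $Q_t=Q_n$.

### 2.1 A general bound under moment constraints

The bound involves two quantities. Both depend only on $d$, $n$, $t$ and the law of $\Phi$.

For the first, cut the population into $n$ slices of equal probability, in decreasing order of weight, and let $p_j$ be the mass of slice $j$ after the stress. Formally, with $w^\downarrow$ the nonincreasing function on $(0,1)$ that has the same distribution as $w(V_1)$,
$$p_j=\int_{(j-1)/n}^{j/n}w^\downarrow(s)\,\mathrm ds,\qquad \rho_n=\Big(\sum_{j=1}^np_j^q\Big)^{1/q}.$$
For the second, let $\mathcal G=\{c+\langle u,\Phi\rangle: c\in\mathbb R,\ u\in\mathbb R^k\}$ and let $\varepsilon_i$ be independent uniform signs, independent of the sample. Put
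$$R_n=\mathbb E\sup_{g\in\mathcal G,\ Q_t^\star|g|\le1}\ \frac1n\sum_{i=1}^n\varepsilon_i\,w(V_i)\,g(V_i).$$

**Theorem 2.1.** *Let $t$ be admissible and $n\ge1$. The probability that $t$ lies outside the convex hull of $\Phi(V_1),\dots,\Phi(V_n)$ is at most $4R_n$, and*
$$\mathbb E\,\|Q_t-\nu_n\|_{\rm TV}\le12R_n. \tag{2.1}$$
*If $Q^\star$ is supported in the unit ball, then*
$$\mathbb E\,\mathcal W_1(Q_t,Q_t^\star)\le13\rho_n+12R_n. \tag{2.2}$$

For a ball of radius $r$, the right side of (2.2) is multiplied by $r$.

**Corollary 2.1.** *Let $Q^\star$ be supported in the unit ball and let $t$ be admissible.*

1. *With no further assumption, $\mathbb E\,\mathcal W_1(Q_t,Q_t^\star)\to0$.*
2. *We have $\rho_n\le\|w\|_q\,n^{-1/d}$ and $n^{1/d}\rho_n\to\|w\|_q\in[1,\infty]$. If $w(1+|\Phi|)\in L^q(Q^\star)$, then*
$$\limsup_{n\to\infty}\ n^{1/d}\,\mathbb E\,\mathcal W_1(Q_t,Q_t^\star)\le13\|w\|_q .$$
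3. *If $w\le M$ and $(Q_t^\star g^2)^{1/2}\le\kappa\,Q_t^\star|g|$ for all $g\in\mathcal G$, then*
$$\mathbb E\,\mathcal W_1(Q_t,Q_t^\star)\le13\Big(\frac Mn\Big)^{1/d}+12\kappa\sqrt{\frac{M(k+1)}n}.$$

Under the hypotheses of (1.1), both $w$ and $\Phi$ are bounded, so part 2 contains (1.1). One has $\|w\|_q\,n^{-1/d}=(ne^{-D_q})^{-1/d}$, where $D_q$ is the Rényi divergence of order $q$ of $Q_t^\star$ from $Q^\star$. Thus $ne^{-D_q}$ acts as an effective sample size.

For bounded $M$ and $\kappa$, part 3 allows $k=o(n)$ constraints. For comparison, when $\Phi$ has a density and $k\ge n$, the constraints are almost surely infeasible on the sample.

### 2.2 Lower bounds

An *estimator* is any probability measure computed from the sample, $\Phi$ and $t$. It need not be a reweighting. Its *risk* is its expected $\mathcal W_1$ distance to $Q_t^\star$.

**Theorem 2.2.**

1. *Fix $n\ge2$, a law $\mu$ on $\mathbb R^k$, and a target $t$ that is admissible when $\Phi$ has law $\mu$. There is a Borel map $\Phi$ such that every estimator has risk at least $\rho_n/11$ for some $Q^\star$ on the unit ball under which $\Phi$ has law $\mu$. This holds even if the estimator is given $\mu$ and $w$. Conversely, for every such pair $(Q^\star,\Phi)$, the normalization of $\nu_n$ (taken to be $Q_n$ if $\nu_n=0$) has risk at most $26\rho_n$.*
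2. *Let $n\ge4$ and $n^{-1/2}\le\beta\le1/2$. There are a real function $\Phi$, a target $t$ and two laws on the unit ball, each with $w\le3/2$ and $R_n\le5\beta$, such that every estimator has risk at least $\beta/4$ under one of them.*

So, for every $\mu$, $t$ and $n\ge 2$, the quantity $\rho_n$ is the worst-case minimax risk with known weights, up to absolute constants. Part 2 shows that when the weights are unknown, no bound in terms of their size alone is possible.

### 2.3 Exact rate of convergence under a divergence budget

The strength of a stress is naturally measured by the divergence that the method minimizes. For $D>0$, let $\mathcal L_D$ be the class of triples $(Q^\star,\Phi,t)$ such that:

- $Q^\star$ is supported in the unit ball of $\mathbb R^d$;
- the law of $\Phi$ under $Q^\star$ has a log-concave density on $\mathbb R^k$;
- $t$ is admissible and $\mathrm{KL}(Q_t^\star,Q^\star)\le D$.

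Log-concavity is required of the stressed variables only. Let $m>1$ solve $m-1-\log m=D$, and define two rates as follows.

| | $m<d$ | $m=d$ | $m>d$ |
|---|---|---|---|
| $r_n$ (estimated weights) | $n^{-1/d}$ | $n^{-1/d}\log n$ | $n^{-1/m}\log n$ |
| $a_n$ (known weights) | $n^{-1/d}$ | $n^{-1/d}(\log n)^{1-1/d}$ | $n^{-1/m}$ |

**Theorem 2.3.** *There are positive constants $c,C,n_0$, depending only on $d$ and $D$, such that for all $k\ge1$ and $n\ge n_0$,*
$$c\,r_n\ \le\ \inf_{\hat Q}\ \sup_{\mathcal L_D}\ \mathbb E\,\mathcal W_1(\hat Q,Q_t^\star)\ \le\ \sup_{\mathcal L_D}\ \mathbb E\,\mathcal W_1(Q_t,Q_t^\star)\ \le\ C\sqrt k\;r_n,$$
*where the infimum is over all estimators. If the estimators are also given $w$, the minimax risk lies between $c\,a_n$ and $C\,a_n$.*

For fixed $k$, the entropic projection is therefore rate optimal for every budget, with no tuning. Below the threshold $D=d-1-\log d$, estimating the weights does not affect the rate. At and above the threshold it does, for every method.

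### 2.4 Applications: unbounded variables and stress curves

Explanations are read from curves indexed by $t$, and the variables need not be bounded. The next result covers both points. Define
$$J(h)=\|h\|_q+\int_0^\infty\big\|h\,\mathbf 1_{\{|x|>r\}}\big\|_q\,\mathrm dr,\qquad Z(\xi)=Q^\star e^{\langle\xi,\Phi\rangle}.$$

**Theorem 2.4.** *Let $Q^\star$ be any law on $\mathbb R^d$ under which $\Phi$ is not confined to an affine hyperplane. Let $K$ be a compact subset of the interior of $\{\xi:J(e^{\langle\xi,\Phi\rangle})<\infty\}$, and let $T=\{\nabla\log Z(\xi):\xi\in K\}$. Then every $t\in T$ is admissible and*
$$\sup_{t\in T}\mathcal W_1(Q_t,Q_t^\star)=O_p(n^{-1/d}).$$

For example, let $Q^\star=\mathcal N(0,I_d)$. The theorem covers every bounded range of stressed means. To change the variance of the first variable to $v$, take $\Phi(x)=(x_1,x_1^2)$ and $\xi=(0,(1-1/v)/2)$. The condition on $J$ becomes $q(1-1/v)<1$, so the theorem covers every compact range of variances in $(0,d)$. A bound requiring square integrable weights stops at $v<2$.

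**Remark 2.1 (classification).** Suppose that $(\hat Y,Y)$ takes at most $L$ values and that $p\ge3$. Then (2.2) holds with $q=p/(p-1)$ in the definition of $\rho_n$, and with $13L^{1/p}$ in place of $13$. To see this, apply Lemma A.5 below in $\mathbb R^p$ for each label value, and sum using Hölder's inequality. For bounded $w$ and $\Phi$, the rate is then $n^{-1/p}$, whatever the classifier.

**Remark 2.2 (origin of the arguments).** The following ideas are borrowed.

- The reduction to an affine subspace in Lemma A.3 is in the spirit of Csiszár and Matúš (2003).
- Deducing positive quadrature weights from an $L^1$ sampling inequality by duality is an idea from approximation theory (Mhaskar et al., 2001). Controlling such inequalities by symmetrization and contraction follows Talagrand (1990). Lemma A.4 combines this duality with the minimality of $Q_t$.
- Smoothing followed by an $L^2$ gradient estimate is standard in optimal matching (Ambrosio et al., 2019; Bobkov and Ledoux, 2021). In Lemma A.5, each atom is smoothed at a scale set by its own weight.
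- The lower bounds use the methods of Assouad and Le Cam. Two-point arguments that alter an exponential-type tail appear in Namkoong et al. (2022).
- Theorem 2.3 uses the self-concordance of log-Laplace transforms of log-concave laws (Bubeck and Eldan, 2015).

## 3 Conclusion

The error of an entropic projection splits into the cost $\rho_n$ of sampling with the correct weights and the cost $R_n$ of finding them. This gives finite-sample guarantees for any measurable stress, and exact minimax rates for log-concave stressed variables.

Some questions remain open. The lower bounds are worst-case statements over Borel maps $\Phi$, and smoother models may allow faster rates. We do not claim that the factor $\sqrt k$ in Theorem 2.3 is optimal. For unbounded data, and for uniformity in $t$, our result is asymptotic only.

## Appendix A. Proofs

Throughout, $Q=Q^\star$ and $P=Q_t^\star$. We first state the published results that we use.

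**Theorem A.1** (Csiszár, 1975, Theorem 3.1). *If $t$ is admissible, there are $g_0\in\mathcal G$ and a set $N$ such that $w=e^{g_0}\mathbf 1_{N^c}$ $Q$-a.e., and $\pi(N)=0$ for all $\pi\in\mathcal P_t$ with $\mathrm{KL}(\pi,Q)<\infty$. Conversely, an element of $\mathcal P_t$ with $Q$-density $e^{g_0}$, $g_0\in\mathcal G$, is the projection of $Q$.*

**Theorem A.2.** *Let $X$ be a centered random vector with a log-concave density.*

1. (Lovász and Vempala, 2007, Lemma 5.17.) *For $s\ge0$, $\mathbb P\big(|X|>s\,(\mathbb E|X|^2)^{1/2}\big)\le e^{1-s}$.*
2. (Bubeck and Eldan, 2015.) *If $X$ is real, then $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$.*

We also use two standard inequalities (Ledoux and Talagrand, 1991). Symmetrization states that
$$\mathbb E\sup_h(Q-Q_n)h\le2\,\mathbb E\sup_h\frac1n\sum_i\varepsilon_ih(V_i).$$
Contraction gives, for bounded $A\subset\mathbb R^n$,
$$\mathbb E\sup_{z\in A}\sum_i\varepsilon_i|z_i|\le\mathbb E\sup_{z\in A}\sum_i\varepsilon_iz_i.$$

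Finally, let $\mu$ be the law of $\Phi$ under $Q$. Then $\mathrm{KL}(\pi,Q)\ge\mathrm{KL}(\pi\circ\Phi^{-1},\mu)$, with equality when $\mathrm d\pi/\mathrm dQ$ is a function of $\Phi$. Hence admissibility depends only on $(\mu,t)$, and $w=\omega\circ\Phi$ for a function $\omega$ determined by $(\mu,t)$.

### Three lemmas

**Lemma A.3.** *If $t$ is admissible, there are an affine subspace $L\ni t$ and $g_0\in\mathcal G$ such that $w=e^{g_0}\mathbf 1_{\{\Phi\in L\}}$ $Q$-a.e. There is also a Borel set $\Omega$ with $Q(\Omega)=1$ such that every $\pi\in\mathcal P_t$ carried by $\Omega$ satisfies $\pi(\Phi\in L)=1$.*

**Proof.** The second property holds for $L=\mathbb R^k$. Choose $L\ni t$ of minimal dimension for which it holds, and put $A=\{\Phi\in L\}$. Since $P\ll Q$, we have $P(A)=1$.

For every nonzero $u\in L-t$, we have $Q(A\cap\{\langle u,\Phi-t\rangle>0\})>0$. Otherwise, remove this null set from $\Omega$. Under any $\pi\in\mathcal P_t$ carried by the remainder, $\langle u,\Phi-t\rangle$ is nonpositive with mean zero, so it vanishes. Then $L\cap(t+u^\perp)$ contradicts minimality.

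Let $\mathcal H$ be the set of bounded Borel functions $h\ge0$ that vanish off $A$ and for which $h\Phi$ is bounded. By the previous paragraph, the convex cone $\{Q(h(\Phi-t)):h\in\mathcal H\}$ lies in no closed half-space of $L-t$. It therefore equals $L-t$.

Take $N$ from Theorem A.1 and suppose that $Q(N\cap A)>0$. Choose $h_0\in\mathcal H$ with $Q(h_0\mathbf 1_N)>0$, and then $h\in\mathcal H$ with $Q((h+h_0)(\Phi-t))=0$. After normalization, $(h+h_0)Q$ belongs to $\mathcal P_t$, has finite divergence from $Q$, and charges $N$. This is impossible, so $N=A^c$ up to a null set. ∎

From now on we use this version of $w$. The next lemma is deterministic.

**Lemma A.4 (stability).** *Suppose that $V_1,\dots,V_n\in\Omega$, and that $S_1,S_2\ge0$ satisfy*
$$|(P-\nu_n)g|\le S_1\,P|g|,\qquad(P-\nu_n)|g|\le S_2\,P|g|\qquad\text{for all }g\in\mathcal G.$$
*Put $S=S_1+S_2$. Then $\|Q_t-\nu_n\|_{\rm TV}\le3S$. If $S<1$, then $t$ lies in the convex hull of the $\Phi(V_i)$.*

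**Proof.** Let $a$ be the total mass of $\nu_n$. Taking $g=1$ gives $a\le1+S$. If $S\ge1$, then $\|Q_t-\nu_n\|_{\rm TV}\le1+a\le3S$.

Let $S<1$. Since $\nu_n|g|\ge(1-S_2)P|g|$ and $S_1\le S(1-S_2)$, we have
$$|(P-\nu_n)g|\le S\,\nu_n|g|\qquad(g\in\mathcal G).$$
By the Hahn–Banach theorem in $L^1(\nu_n)$, there is a function $\varphi$ with $|\varphi|\le S$ such that $(P-\nu_n)g=\nu_n(\varphi g)$ on $\mathcal G$. The measure $\pi_0=(1+\varphi)\nu_n$ is nonnegative and agrees with $P$ on $\mathcal G$. So $\pi_0\in\mathcal P_t$, and $t$ is in the convex hull.

By Lemma A.3, every $\pi\in\mathcal P_t$ carried by the sample has a density $r$ with respect to $\nu_n$. Put $I(\pi)=\nu_n(r\log r-r+1)$. Since $\pi g_0=Pg_0$,
$$\mathrm{KL}(\pi,Q_n)=\nu_n(r\log r)+\pi g_0=I(\pi)+1-a+Pg_0.$$
Thus $Q_t$ also minimizes $I$ among these measures. Using $r\log r-r+1\le(r-1)^2$, we get
$$I(Q_t)\le I(\pi_0)\le aS^2.$$
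Now apply Cauchy–Schwarz and the inequality $3(r-1)^2\le(2r+4)(r\log r-r+1)$ from the usual proof of Pinsker's inequality. As $a\le2$,
$$\|Q_t-\nu_n\|_{\rm TV}^2\le\frac{2+4a}3\,I(Q_t)\le\frac{20}3S^2\le 9S^2.\qquad∎$$

Let $\mathcal F$ be the set of $1$-Lipschitz functions from $\mathbb R^d$ to $[-1,1]$. For probability measures on the unit ball, Kantorovich duality gives $\mathcal W_1(\pi,\pi')=\sup_{f\in\mathcal F}(\pi-\pi')f$.

**Lemma A.5.** *For points $x_1,\dots,x_n$ of the unit ball and real numbers $b_1,\dots,b_n$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_ib_if(x_i)\le3.2\,\Big(\sum_i|b_i|^q\Big)^{1/q}.$$

**Proof.** We may assume that no $b_i$ vanishes and that $\sum_i|b_i|^q=1$. Clipping $f$ between $\pm(2-|x|)_+$ keeps it $1$-Lipschitz and does not change it on the unit ball. So we may also assume that $f$ vanishes outside the ball of radius $2$. Then $\int|\nabla f|^2\le2^dv_d$, where $v_d$ is the volume of the unit ball.

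Put $s_i=2|b_i|^{1/(d-1)}$. The average of $f$ over the sphere of center $x_i$ and radius $s_i$ differs from $f(x_i)$ by at most $s_i$. Integration along rays shows that this average equals $\int\langle\nabla f,K_i\rangle$, where
$$K_i(y)=-\frac{y-x_i}{d\,v_d\,|y-x_i|^d}\,\mathbf 1_{\{|y-x_i|>s_i\}},\qquad\int|K_i|^2=\frac{s_i^{2-d}}{d(d-2)v_d}.$$
By Cauchy–Schwarz and the orthogonality of the signs, the expectation in the lemma is at most
$$\sum_i|b_i|s_i+\Big(\frac{2^d}{d(d-2)}\sum_ib_i^2s_i^{2-d}\Big)^{1/2}=2+\frac2{\sqrt{d(d-2)}}\le3.2.$$
The equality uses $1+\frac1{d-1}=2+\frac{2-d}{d-1}=q$. ∎

By symmetrization and Jensen's inequality, for every integrable $h$ that vanishes $Q$-a.e. outside the unit ball,
$$\mathbb E\sup_{f\in\mathcal F}|(Q_n-Q)(hf)|\le6.4\,\mathbb E\Big(\sum_i\Big|\frac{h(V_i)}n\Big|^q\Big)^{1/q}\le6.4\,n^{-1/d}\|h\|_q. \tag{A.1}$$

### Proof of Theorem 2.1

Let $S_1$ and $S_2$ be the suprema of $(P-\nu_n)g$ and $(P-\nu_n)|g|$ over $g\in\mathcal G$ with $P|g|\le1$. The functions $g\in\mathcal G$ with $P|g|=0$ form a finite-dimensional space, so almost surely $\nu_n|g|=0$ for all of them. By homogeneity, Lemma A.4 applies almost surely.

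Symmetrization gives $\mathbb ES_1\le2R_n$. Symmetrization and contraction give $\mathbb ES_2\le2R_n$. Hence $\mathbb ES\le4R_n$. This proves (2.1), and Markov's inequality gives the claim about the convex hull.

Next, realize $w(V_i)$ as $w^\downarrow(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Separate the indices with $U_i\le1/n$ from the others. On $((j-1)/n,j/n)$ with $j\ge2$, we have $w^\downarrow\le np_{j-1}$. Therefore
$$\mathbb E\Big(\sum_i\Big(\frac{w(V_i)}n\Big)^q\Big)^{1/q}\le\int_0^{1/n}w^\downarrow+\Big(n\int_{1/n}^1\Big(\frac{w^\downarrow}n\Big)^q\Big)^{1/q}\le p_1+\Big(\sum_{j=2}^np_{j-1}^q\Big)^{1/q}\le2\rho_n.$$
If $Q$ is supported in the unit ball, (A.1) now gives
$$\mathbb E\sup_{f\in\mathcal F}|(\nu_n-P)f|\le13\rho_n. \tag{A.2}$$
Since $\mathcal W_1(Q_t,P)\le\sup_{f\in\mathcal F}|(\nu_n-P)f|+\|Q_t-\nu_n\|_{\rm TV}$, inequality (2.2) follows. ∎

### Proof of Corollary 2.1

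Take a basis $g_1,\dots,g_\ell$ of $\mathcal G$ modulo $P$-null functions, so that $\ell\le k+1$. By equivalence of norms, there is $C$ independent of $n$ such that
$$R_n\le C\sum_{l=1}^\ell\mathbb E\Big|\frac1n\sum_i\varepsilon_i(wg_l)(V_i)\Big|. \tag{A.3}$$

*Part 1.* The right side of (A.3) tends to $0$ by the law of large numbers in $L^1$. Also $\rho_n^q\le p_1^{q-1}\to0$.

*Part 2.* The number $n^{1/d}\rho_n$ is the $L^q(0,1)$ norm of the step function obtained by averaging $w^\downarrow$ over the $n$ intervals. By Jensen's inequality it is at most $\|w\|_q$. These step functions converge to $w^\downarrow$ almost everywhere, so Fatou's lemma gives the limit.

Since $q\le2$, every $h\in L^q(Q)$ satisfies $\mathbb E|\frac1n\sum_i\varepsilon_ih(V_i)|\le n^{-1/d}\|h\|_q$. For bounded $h$, the left side is $O(n^{-1/2})=o(n^{-1/d})$. By density it is $o(n^{-1/d})$ for all $h\in L^q(Q)$. Then (A.3) gives $R_n=o(n^{-1/d})$.

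*Part 3.* We have $\|w\|_q\le M^{1/d}$ because $Qw=1$. Choosing the $g_l$ orthonormal in $L^2(P)$ gives
$$R_n\le\kappa\Big(\frac1n\sum_lQ(w^2g_l^2)\Big)^{1/2}\le\kappa\sqrt{\frac{M(k+1)}n}.\qquad∎$$

### Proof of Theorem 2.2

*Part 1.* Normalizing $\nu_n$ changes it in total variation by $|(\nu_n-P)1|$. Since $1\in\mathcal F$, the upper bound follows from (A.2).

For the lower bound, couple a uniform variable $U$ with $y\sim\mu$ so that $\omega(y)=w^\downarrow(U)$. Let $\mu_j$ be the law of $y$ given that $U$ lies in the $j$-th interval of length $1/n$. Then $\mu=\frac1n\sum_j\mu_j$ and $\frac1n\mu_j\omega=p_j$.

Put $s_j=\frac34(p_j/\rho_n)^{1/(d-1)}$. These radii are nonincreasing, and
$$2\sum_js_j^d=2\,(3/4)^d<1,\qquad\sum_jp_js_j=\tfrac34\rho_n.$$
Choose points $x_{1,0},x_{1,1},x_{2,0},\dots,x_{n,1}$ of the open unit ball in this order. Each is chosen outside the closed balls of radius $s_i$ around the earlier points $x_{i,b}$, which the volume bound allows. Then $x_{j,b}$ is at distance greater than $s_j$ from every other point. Surround the points by small disjoint balls $B_{j,b}$ inside the unit ball, keeping these separations.

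Every law on $\mathbb R^k$ is a Borel image of the uniform law on a ball. So we can define $\Phi$ to send the uniform law on $B_{j,b}$ to $\mu_j$, for all $j$ and $b$. For $\theta\in\{0,1\}^n$, let $Q^\theta$ be the average of the uniform laws on the balls $B_{j,\theta_j}$. Under each $Q^\theta$, the map $\Phi$ has law $\mu$. The projection is thus $P^\theta=(\omega\circ\Phi)Q^\theta$, and it gives mass $p_j$ to $B_{j,\theta_j}$.

Draw $\theta$ uniformly, and then draw the sample from $Q^\theta$. Let $\mathcal J$ be the set of $j$ such that $B_{j,0}\cup B_{j,1}$ contains no observation. Let $\theta'$ be $\theta$ with its coordinates in $\mathcal J$ flipped. Given the sample, $\theta$ and $\theta'$ have the same law. In any coupling of $P^\theta$ and $P^{\theta'}$, the mass in $B_{j,\theta_j}$ travels at least $s_j$ for each $j\in\mathcal J$. Hence, for any estimator $\hat Q$,
$$2\,\mathbb E\,\mathcal W_1(\hat Q,P^\theta)\ge\mathbb E\,\mathcal W_1(P^\theta,P^{\theta'})\ge\Big(1-\frac1n\Big)^n\sum_jp_js_j\ge\frac3{16}\rho_n.$$
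Since $3/32>1/11$, the claim follows.

*Part 2.* We use Le Cam's bound in the following form. Suppose that $Q^0$ and $Q^1$ differ by at most $1/(2n)$ on every event. Then the laws of the two samples share mass at least $1/2$. By the triangle inequality, the projections $P^0,P^1$ satisfy
$$\max_{b\in\{0,1\}}\mathbb E_{Q^b}\,\mathcal W_1(\hat Q,P^b)\ge\tfrac14\,\mathcal W_1(P^0,P^1). \tag{A.4}$$

Let $e_1$ be the first basis vector. Set $\Phi(\pm e_1)=\pm1$, $\Phi(0)=2n\beta$, $t=\beta$, and
$$Q^0=\tfrac12(\delta_{e_1}+\delta_{-e_1}),\qquad Q^1=\big(1-\tfrac1{2n}\big)Q^0+\tfrac1{2n}\delta_0.$$
Under $Q^0$ we have $w(\pm e_1)=1\pm\beta$, and under $Q^1$ we have $w=1$. The first coordinate has mean $\beta$ under $P^0$ and mean $0$ under $P^1$. So (A.4) gives the lower bound $\beta/4$.

It remains to bound $R_n$. For $g=c+u\Phi$, we have $Q^0|g|=\max(|c|,|u|)$. Since $P^0\ge\frac12Q^0$, under $Q^0$ we get $R_n\le4\sqrt{(1+\beta^2)/n}\le5\beta$. Since $P^1\ge\frac78Q^0$, under $Q^1$ we get $R_n\le\frac87(2n^{-1/2}+\beta)\le5\beta$, where the term $\beta$ accounts for the atom at $0$. ∎

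### Proof of Theorem 2.3

Constants depend only on $d$ and $D$. Linear images and exponential tilts of log-concave laws are log-concave.

*Step 1: the tail of the weights.* Since $\Phi$ has a density, $L=\mathbb R^k$ in Lemma A.3. Thus $\log w=D'+X$, where $X=\langle\xi,\Phi-t\rangle$ for some $\xi$, and $D'=\mathrm{KL}(P,Q)\le D$. We claim that
$$P(w>y)\le e^2\,y^{-1/(m-1)}\qquad(y>0). \tag{A.5}$$
This is clear if $\xi=0$. Otherwise, let $\sigma^2=PX^2$ and $\Lambda(s)=\log Pe^{sX}$. Log-concave laws have exponential moments near the origin, so $\Lambda$ is finite and smooth on a neighborhood of $[-1,0]$. Moreover
$$\Lambda(0)=\Lambda'(0)=0,\qquad\Lambda''(0)=\sigma^2,\qquad\Lambda(-1)=D'.$$
Theorem A.2(2), applied to the tilted laws of $X$, gives $|\Lambda'''|\le2(\Lambda'')^{3/2}$. So $(\Lambda'')^{-1/2}$ is $1$-Lipschitz, and
$$D\ge D'=\int_0^1(1-s)\Lambda''(-s)\,\mathrm ds\ge\int_0^1\frac{(1-s)\sigma^2}{(1+\sigma s)^2}\,\mathrm ds=\sigma-\log(1+\sigma).$$
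Hence $\sigma\le m-1$. Theorem A.2(1) now yields
$$P(w>y)\le\exp\Big(1-\frac{\log y-D}{m-1}\Big).$$
Since $D\le m-1$, this proves (A.5).

*Step 2: known weights.* Let $\mu^0$ be the product of the exponential law of mean $1$ and $k-1$ standard Gaussian laws, and take $t=(m,0,\dots,0)$. The projection changes the first factor to the exponential law of mean $m$, and its divergence is $D$. In this example,
$$w^\downarrow(s)=\frac1m s^{1/m-1},\qquad p_j=\Big(\frac jn\Big)^{1/m}-\Big(\frac{j-1}n\Big)^{1/m}.$$
Therefore
$$\rho_n\asymp n^{-1/m}\Big(\sum_{j=1}^nj^{-q(1-1/m)}\Big)^{1/q}\asymp a_n,$$
because $q(1-1/m)-1$ has the sign of $m-d$.

For a general member of $\mathcal L_D$, (A.5) gives $Q(w>y)\le e^2y^{-m/(m-1)}$, and so $w^\downarrow(s)\le e^2s^{1/m-1}$. Comparison with the example gives $\rho_n\le Ca_n$. Theorem 2.2(1) now proves the statement about known weights. It also proves the lower bound $c\,r_n$ when $m<d$.

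*Step 3: the upper bound.* Let $\Sigma$ be the covariance matrix of $\Phi$ under $P$, and put $\Psi=\Sigma^{-1/2}(\Phi-t)$. For $g=c+\langle u,\Psi\rangle$, Theorem A.2(1) gives $Pg^4\le C(Pg^2)^2$. By Hölder's inequality,
$$(c^2+|u|^2)^{1/2}=(Pg^2)^{1/2}\le C\,P|g|.$$
Put $H=((1+|\Psi|^2)/(k+1))^{1/2}$ and $M=n^{1-1/m}$. Apply Cauchy–Schwarz, and then split the indices according to whether $w(V_i)>M$. This gives
$$R_n\le C\sqrt k\ \mathbb E\Big(\sum_i\frac{(wH)(V_i)^2}{n^2}\Big)^{1/2}\le C\sqrt k\,\Big[P(H\mathbf 1_{w>M})+\Big(\frac{P(wH^2\mathbf 1_{w\le M})}n\Big)^{1/2}\Big]. \tag{A.6}$$
We have $PH^2=1$ and $H\le\max(1,|\Psi|/\sqrt k)$, so $P(H>s)\le e^{1-s}$. For $j\in\{1,2\}$ and $y\ge1$, it follows from (A.5) that
$$P(H^j\mathbf 1_{w>y})\le\int_0^\infty js^{j-1}\min\big(e^{1-s},\,e^2y^{-1/(m-1)}\big)\,\mathrm ds\le Cy^{-1/(m-1)}\log^j(ey).$$
So the first term in the bracket of (A.6) is at most $Cn^{-1/m}\log n$. For the second,
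$$P(wH^2\mathbf 1_{w\le M})\le1+\int_1^MP(H^2\mathbf 1_{w>y})\,\mathrm dy\le
\begin{cases}C&m<2,\\ C\log^3n&m=2,\\ Cn^{1-2/m}\log^2n&m>2.\end{cases}$$
Since $d\ge3$, in all cases $R_n\le C\sqrt k\,r_n$. Also $\rho_n\le Ca_n\le Cr_n$, and Theorem 2.1 gives the upper bound.

*Step 4: the logarithm in the lower bound.* Take two balls $B_0,B_1$ inside the unit ball, at distance $1$ from each other. Choose $Q^0$ on $B_0\cup B_1$ and a Borel map $\Phi$ with law $\mu^0$ under $Q^0$, such that $\Phi_1\le1$ on $B_0$ and $\Phi_1>1$ on $B_1$.

Put $\ell=\log(2n)$, and let $Q^1$ be $Q^0$ conditioned on $\{\Phi_1\le\ell\}$. The two laws differ by at most $1/(2n)$ on every event, and $\Phi$ is log-concave under both. Set
$$\eta=e^{-\ell/m}=(2n)^{-1/m},\qquad\tau=m-\frac{\ell\eta}{1-\eta},\qquad t=(\tau,0,\dots,0).$$
The number $\tau$ is the mean of the exponential law of mean $m$ conditioned on $[0,\ell]$. By the converse in Theorem A.1, this conditioned law is the law of $\Phi_1$ under the projection $P^1$ of $Q^1$. Under the projection $P^0$ of $Q^0$, the variable $\Phi_1$ is exponential with mean $\tau$.

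For large $n$ we have $1\le\tau\le m$, so $\mathrm{KL}(P^0,Q^0)=\tau-1-\log\tau\le D$. Also, for large $n$,
$$\mathrm{KL}(P^1,Q^1)=\Big(1-\frac1m\Big)\tau-\log\frac{m(1-\eta)}{1-e^{-\ell}}\le D-\Big(\Big(1-\frac1m\Big)\ell-1\Big)\frac\eta{1-\eta}\le D.$$
Both triples therefore belong to $\mathcal L_D$. Finally,
$$\mathcal W_1(P^0,P^1)\ge P^0(B_0)-P^1(B_0)=1-e^{-1/\tau}-\frac{1-e^{-1/m}}{1-\eta}=\big(m^{-2}e^{-1/m}+o(1)\big)\,\ell\eta.$$
By (A.4), the minimax risk is at least $c\,n^{-1/m}\log n$. ∎

### Proof of Theorem 2.4

For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\sigma f$ over $1$-Lipschitz $f$ with $|f(0)|\le1$. Let $A_0$ be the unit ball and $A_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. On $A_l$, such functions are bounded by $2^{l+1}$. Applying (A.1) on each $A_l$ after rescaling gives
$$\mathbb E\|h\,(Q_n-Q)\|_*\le6.4\,n^{-1/d}\sum_{l\ge0}2^{l+1}\|h\mathbf 1_{A_l}\|_q\le52\,n^{-1/d}J(h). \tag{A.7}$$
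Note also that $Q((1+|x|)|h|)\le J(h)$.

Fix $\xi_0\in K$. Choose $\eta>0$ such that $J(e^{\langle\xi,\Phi\rangle})<\infty$ on $\xi_0+[-3\eta,3\eta]^k$. The function
$$h_\star=\exp\Big(\langle\xi_0,\Phi\rangle+3\eta\sum_j|\Phi_j|\Big)$$
is at most the sum of $e^{\langle\xi,\Phi\rangle}$ over the vertices of this cube, so $J(h_\star)<\infty$.

Let $\mathcal C=\xi_0+[-\eta,\eta]^k$ and $\psi\in\{1,\Phi_1,\dots,\Phi_k\}$. For $\xi\in\mathcal C$, expand over multi-indices:
$$\psi e^{\langle\xi,\Phi\rangle}=\sum_{\alpha\in\mathbb N^k}\Big(\frac{\xi-\xi_0}\eta\Big)^\alpha h_\alpha,\qquad h_\alpha=\psi e^{\langle\xi_0,\Phi\rangle}\frac{(\eta\Phi)^\alpha}{\alpha!}.$$
We have $|h_\alpha|\le C2^{-|\alpha|}h_\star$. Summing (A.7) over $\alpha$ yields
$$\mathbb E\sup_{\xi\in\mathcal C}\big\|\psi e^{\langle\xi,\Phi\rangle}(Q_n-Q)\big\|_*=O(n^{-1/d}). \tag{A.8}$$

Put $Z_n(\xi)=Q_ne^{\langle\xi,\Phi\rangle}$. Let $P_\xi$ and $P_{n,\xi}$ be the normalized tilts of $Q$ and $Q_n$ by $e^{\langle\xi,\Phi\rangle}$. On $\mathcal C$, the function $Z$ is bounded away from $0$, while $\nabla Z$ and $\|e^{\langle\xi,\Phi\rangle}Q\|_*$ are bounded. So (A.8) gives
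$$\Delta_n:=\sup_{\mathcal C}|\nabla\log Z_n-\nabla\log Z|=O_p(n^{-1/d}),\qquad\sup_{\xi\in\mathcal C}\mathcal W_1(P_{n,\xi},P_\xi)=O_p(n^{-1/d}).$$
The Hessian of $\log Z$ is continuous and positive definite, so it is at least $\lambda I$ on $\mathcal C$ for some $\lambda>0$. The map $\xi\mapsto P_\xi$ is Lipschitz on $\mathcal C$ for $\mathcal W_1$, because $\nabla_\xi P_\xi f=\mathrm{Cov}_{P_\xi}(f,\Phi)$ is bounded uniformly over $1$-Lipschitz $f$.

Now let $|\xi-\xi_0|\le\eta/2$ and $t=\nabla\log Z(\xi)$. By Theorem A.1, $t$ is admissible and $Q_t^\star=P_\xi$. For $\zeta\in\mathcal C$,
$$\langle\nabla\log Z_n(\zeta)-t,\ \zeta-\xi\rangle\ge\lambda|\zeta-\xi|^2-\Delta_n|\zeta-\xi|.$$
Suppose that $\Delta_n<\lambda\eta/2$, an event whose probability tends to $1$. The right side is then positive on the sphere $|\zeta-\xi|=\eta/2$. So $\log Z_n-\langle\cdot,t\rangle$ has a critical point $\hat\xi$ inside this sphere, and the same inequality gives $|\hat\xi-\xi|\le\Delta_n/\lambda$. By Theorem A.1 applied to $Q_n$, we have $Q_t=P_{n,\hat\xi}$. Hence, simultaneously for all these $\xi$,
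$$\mathcal W_1(Q_t,Q_t^\star)\le\sup_{\zeta\in\mathcal C}\mathcal W_1(P_{n,\zeta},P_\zeta)+C\Delta_n=O_p(n^{-1/d}).$$
Finitely many such neighborhoods cover $K$. ∎
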